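\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\softmax}{\operatorname{SoftMax}}
\newcommand{\layernorm}{\operatorname{LayerNorm}}
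\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\avg}{\operatorname{avg}}

\title{One-Layer Transformer PFNs as Functions of a Sample Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior-data fitted network (PFN) can predict better from more data even though
its weights are frozen. For a one-layer transformer, \citet{nagler2023} explained
this by proving that the prediction concentrates around its mean at rate
$n^{-1/2}$, and that the mean converges to an explicit limit. The proof follows
the effect of one replaced sample through all attention weights and all later
operations. This article shows that the calculation can be dropped. The
prediction is a fixed Lipschitz function of a single sample mean, whose dimension
does not depend on $n$. Sensitivity, variance, and limiting bias then follow
together from elementary facts about averages. The same representation gives a
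rate for the convergence of the mean and proves that the bias cannot vanish on
all smooth targets.
\end{abstract}

\section{Introduction}

\subsection{Learning with Frozen Weights}

A PFN \citep{muller2022} takes a whole training set and a test feature as input
and returns class probabilities. Its weights are fitted once, on simulated
tasks. \citet{hollmann2023} observed that their transformer PFN keeps improving
on training sets larger than any it saw during fitting.

The explanation of \citet{nagler2023} is that the architecture forces the
variance to vanish, whatever the weights, while it offers no such guarantee for
the bias. We take the result behind this explanation as the main theorem of that
paper: the transformer variance bound (Theorem~6.2 there), together with the
limit of the mean (Theorem~6.3) and the $1/n$ sensitivity bound (Theorem~A.1).
The paper's general criteria for variance and locality and its Bayesian results
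are separate statements. We neither use nor reprove them.

\subsection{Summary}

\begin{itemize}
\item \textbf{Theoretical framework} (Section~\ref{sec:framework}): We recall the
network and its large-sample limit.

\item \textbf{Why the variance vanishes} (Section~\ref{sec:main}): The data enter
the network through one average, which stays in a compact box that does not
depend on $n$. On that box, the network is Lipschitz by compactness alone. All
three statements follow. The only probabilistic result we cite for this is
Hoeffding's inequality for scalar averages.

\item \textbf{Further insights} (Section~\ref{sec:further}): A few more lines
show that the bias persists and allow for unbounded features. We also give a
dimension-free constant, which corrects an exponent in the original one.
\end{itemize}
Proofs are collected in Appendix~\ref{sec:proofs}. The complete proof of the main
theorem consists of Appendices~\ref{pf:mean} and~\ref{pf:main}.

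\subsection{Related Work}

\paragraph{Proofs by perturbation}
\citet{nagler2023} bounds the change of each attention weight when one sample is
replaced, sums these changes, and passes the result through the remaining
operations. McDiarmid's inequality then gives concentration. \citet{li2023}
propagate perturbations to obtain $1/n$ stability for a related class of deep
transformers. The closest precursor of our argument is Nagler's separate proof of
his Theorem~6.3, which writes each head as a ratio of averages and applies the law
of large numbers. We show that this representation also yields the sensitivity
and variance bounds.

\paragraph{Attention on long contexts}
\citet{bohbot2025} and \citet{boursier2025} prove convergence rates for attention
by controlling numerator and denominator separately and recombining them.
\citet{cole2026} work with Wasserstein distances. These papers address unbounded
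tokens and many queries at once, and need correspondingly heavier tools. For a
fixed query, a head is a self-normalized importance sampling estimator, whose
mean squared error is known to be $O(1/n)$ \citep[Theorem~2.1]{agapiou2017}. Our
main proof needs no estimate for a ratio, because it treats the division as one
more operation of the network.

\paragraph{Functions of sample means}
The ingredients of our proof are classical. Writing a statistic as a smooth
function of a vector of means is the standard setting of the delta method and of
\citet{bhattacharya1978}. \citet{bala2026} uses it for a central limit theorem
for softmax-weighted moments. In machine learning, such a representation is known
as a sum decomposition \citep{zaheer2017}. \citet{kim2021} note that attention is
Lipschitz on compact sets because it is continuously differentiable. Our
contribution is the short route from these ideas to the theorem for the full
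network.

\section{Theoretical Framework} \label{sec:framework}

\subsection{Statistical Model}

Let $\Xcal = \{\bx \in \R^d \colon \|\bx\| \le K\}$ and
$\Scal = \{0,1\} \times \Xcal$. The training set $\Dcal_n = (\bV_i)_{i=1}^n$
consists of \emph{iid} samples $\bV_i = (Y_i, \bX_i)$ from an arbitrary
distribution $p_0$ on $\Scal$. A test feature $\bx \in \Xcal$ is encoded as
$\bv = (0, \bx)$. We write $\|\cdot\|$ for the Euclidean norm and its operator
norm, and $\|\cdot\|_\infty$ for the maximum norm.

\subsection{The Network}

We use the network of \citet[Section~6.3]{nagler2023}. For each head
$h = 1, \dots, H$, let $w_h(\bs) = \exp(\bv^\top W_q^{(h)} \bs)$. The attention
output is
\begin{align} \label{eq:attention}
  \bu' = \sum_{h=1}^H W_v^{(h)}
  \frac{\sum_{i=1}^n w_h(\bV_i) \bV_i}{\sum_{i=1}^n w_h(\bV_i)},
\end{align}
and the prediction is computed from it by
\begin{align} \label{eq:rest}
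\begin{aligned}
  \bu &= \layernorm(\bv + \bu'), \\
  \bz &= \layernorm\bigl(\bu + W_{r,2} \relu(W_{r,1} \bu)\bigr), \\
  q_{\btheta}(\cdot \mid \bx, \Dcal_n) &= \softmax(W_o \bz).
\end{aligned}
\end{align}
Here $\softmax(\ba)_j = e^{a_j} / \sum_l e^{a_l}$,
$\relu(\ba)_j = \max(a_j, 0)$, and
\begin{align*}
  \layernorm(\ba) = \gamma_1
  \frac{\ba - \avg(\ba)}{\|\ba - \avg(\ba)\| + |\gamma_2|} + \gamma_3,
\end{align*}
where $\avg(\ba)$ replaces every coordinate of $\ba$ by the mean of all
coordinates. The parameter $\btheta$ consists of $\gamma_1, \gamma_2, \gamma_3$
and arbitrary real matrices $W_q^{(h)}, W_v^{(h)} \in \R^{(d+1) \times (d+1)}$,
$W_{r,1}, W_{r,2}^\top \in \R^{m \times (d+1)}$, and
$W_o \in \R^{2 \times (d+1)}$. We abbreviate \eqref{eq:rest} as
\begin{align*}
  q_{\btheta}(y \mid \bx, \Dcal_n) = F_y(\bv + \bu').
\end{align*}

\begin{remark}
Throughout, $\gamma_2 \neq 0$. The original proof assumes this too, since it
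divides by $|\gamma_2|$. For $\gamma_2 = 0$, the network is undefined on some
inputs and its variance need not vanish (Appendix~\ref{pf:example}).
\end{remark}

\subsection{The Limiting Predictor}

Replacing the sums in \eqref{eq:attention} by expectations over $\bV \sim p_0$
defines
\begin{align} \label{eq:limit}
  \bar q_{\btheta}(y \mid \bx) = F_y\biggl(\bv + \sum_{h=1}^H W_v^{(h)}
  \frac{\E[w_h(\bV) \bV]}{\E[w_h(\bV)]}\biggr).
\end{align}
The $h$th ratio is the mean of the tilted distribution $g_h \propto w_h p_0$, so
this is the limit in Theorem~6.3 of \citet{nagler2023}.

\section{Why the Variance Vanishes} \label{sec:main}

\subsection{The Network Sees One Average}

As a function of the $n$ samples, the network has a different domain for each
$n$. Compactness of these domains says nothing about rates. We therefore change
variables, and collect the summands in \eqref{eq:attention} into one vector:
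\begin{align*}
  T(\bs) = \bigl(w_h(\bs),\; w_h(\bs)\bs\bigr)_{h=1}^H \in \R^k, \qquad
  \bar T_n = \frac1n \sum_{i=1}^n T(\bV_i), \qquad
  \btau = \E[T(\bV)],
\end{align*}
where $k = H(d+2)$.

\begin{lemma} \label{lem:mean}
There are constants $L, M$ and a box $B \subseteq [-M,M]^k$, depending only on
$\btheta$ and $K$, with the following property. For every $(y, \bx) \in \Scal$,
the map $T$ sends $\Scal$ into $B$, and there is a function
$\Phi \colon B \to [0,1]$, not depending on $n$ or $p_0$, such that
\begin{align*}
  q_{\btheta}(y \mid \bx, \Dcal_n) = \Phi(\bar T_n), \qquad
  \bar q_{\btheta}(y \mid \bx) = \Phi(\btau), \qquad
  |\Phi(\bt) - \Phi(\bt')| \le L \|\bt - \bt'\|_\infty
\end{align*}
for all $\bt, \bt' \in B$.
\end{lemma}

The reason is that $\Phi$ is a finite formula in locally Lipschitz operations
that never divides by zero. There is no need to compute $L$, because $n$ appears
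neither in the formula nor in its domain.

\subsection{Sensitivity, Variance, and Bias}

A bounded average moves by $O(1/n)$ when one term is replaced, and it lies within
$O(n^{-1/2})$ of its expectation with high probability. A Lipschitz function of
the average inherits both properties.

\begin{theorem} \label{thm:main}
There is $C < \infty$, depending only on $\btheta$ and $K$, such that the
following hold for all $n \ge 1$, all $(y, \bx) \in \Scal$, and all distributions
$p_0$ on $\Scal$.
\begin{enumerate}[label=(\roman*)]
\item Sensitivity: if $\Dcal_n, \Dcal_n' \in \Scal^n$ differ in one sample, then
\begin{align*}
  \bigl|q_{\btheta}(y \mid \bx, \Dcal_n)
  - q_{\btheta}(y \mid \bx, \Dcal_n')\bigr| \le C / n.
\end{align*}
\item Variance: for each $\delta \in (0,1)$, with probability at least
$1 - \delta$,
\begin{align*}
  \bigl|q_{\btheta}(y \mid \bx, \Dcal_n)
  - \E[q_{\btheta}(y \mid \bx, \Dcal_n)]\bigr| \le C \sqrt{\log(2/\delta) / n}.
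\end{align*}
\item Limit of the mean:
\begin{align*}
  \bigl|\E[q_{\btheta}(y \mid \bx, \Dcal_n)]
  - \bar q_{\btheta}(y \mid \bx)\bigr| \le C / \sqrt n.
\end{align*}
\end{enumerate}
\end{theorem}

Part (ii) is Theorem~6.2 of \citet{nagler2023}. It includes the sub-Gaussian tail
and the uniformity of the constant in $\bx$ and $p_0$ that the original proof
provides. Part (iii) is Theorem~6.3 with a rate added. Part (i) is the rate in
Theorem~A.1, whose constant we treat in Section~\ref{sec:constant}. The two
proofs compare as follows.

\begin{center}
\small
\begin{tabular}{lll}
\toprule
Step & Original proof & This proof \\
\midrule
Attention & perturbation of all $n$ weights & one sample mean \\
Later operations & a Lipschitz estimate for each & one appeal to compactness \\
Concentration & McDiarmid's inequality & Hoeffding's inequality \\
Limit of the mean & strong law, bounded convergence & the same Lipschitz bound \\
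\bottomrule
\end{tabular}
\end{center}

\section{Further Insights} \label{sec:further}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{The Bias Persists}

\citet{nagler2023} argues informally that the network is not local enough for its
bias to vanish. Lemma~\ref{lem:mean} turns this into a proof, by a two-point
comparison in the style of \citet{lecam1973}. Changing the labels on a small ball
around $\bx$ changes the target, but hardly moves $\btau$.

\begin{theorem} \label{thm:bias}
Let $\mu$ be a distribution on $\Xcal$, let $\bx$ be a point of its support with
$\mu(\{\bx\}) = 0$, and let $0 \le a < b \le 1$. Let $\Pcal$ consist of all
distributions $p$ with feature marginal $\mu$ for which $p(1 \mid \cdot)$ is
infinitely differentiable with values in $[a,b]$. Then, for every $\btheta$,
\begin{align*}
  \sup_{p \in \Pcal} \, \lim_{n \to \infty}
  \bigl|\E_{\Dcal_n \sim p^n}[q_{\btheta}(1 \mid \bx, \Dcal_n)]
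  - p(1 \mid \bx)\bigr| \ge \frac{b-a}{2}.
\end{align*}
\end{theorem}

In the worst case over $\Pcal$, the network does no better than the constant
guess $(a+b)/2$.

\subsection{Unbounded Features}

The simulations of \citet{nagler2023} use Gaussian features, which are not
bounded. Since $\Phi$ takes values in $[0,1]$, its Lipschitz property near the
single point $\btau$ is enough to cover them.

\begin{theorem} \label{thm:unbounded}
Let $\bx \in \R^d$ and let $p_0$ be a distribution on $\{0,1\} \times \R^d$ with
$\E\|T(\bV)\|^2 < \infty$. Then
\begin{align*}
  \E\Bigl[\bigl(q_{\btheta}(y \mid \bx, \Dcal_n)
  - \bar q_{\btheta}(y \mid \bx)\bigr)^2\Bigr] = O(1/n),
\end{align*}
with a constant depending on $\btheta$, $\bx$, and $p_0$.
\end{theorem}

\subsection{An Explicit Constant} \label{sec:constant}

The constant in Theorem~\ref{thm:main} may depend on the size of the network. A
short separate calculation gives one that is free of $d$ and $m$.

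\begin{theorem} \label{thm:constant}
Suppose $K = 1$ and all weight matrices have norm at most $1$. Let
$\kappa = |\gamma_1 / \gamma_2|$. Then parts (i) and (ii) of
Theorem~\ref{thm:main} hold with $C = 42 H \kappa^2$.
\end{theorem}

Under these assumptions, Theorem~A.1 of \citet{nagler2023} states the constant
$O(H\kappa)$. For bounded $\kappa$, this follows from
Theorem~\ref{thm:constant}. For large $\kappa$, the square is necessary
(Appendix~\ref{pf:example}), because each of the two normalizations contributes
a factor $\kappa$. The rates in $n$ are unaffected.

\section{Discussion}

However large the training set, a one-layer transformer extracts only $H(d+2)$
averages from it for a given test feature. More data make these averages more
precise, so the variance vanishes. The averages are insensitive to small
neighborhoods of the test feature, so the bias remains.

The proof of Theorem~\ref{thm:main} uses little about the architecture. It
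applies unchanged to any positive attention kernel that is continuous in
$(\bx, \bs)$, and to any locally Lipschitz map into $[0,1]$ in place of $F_y$.
Like the original theorem, it concerns a single attention layer. When training
samples attend to one another in earlier layers, the summands become dependent
and a further argument is required.

\appendix

\section{Proofs} \label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:mean}} \label{pf:mean}

Each $w_h$ is positive and continuous in $(\bx, \bs)$ on the compact set
$\Xcal \times \Scal$. Hence there is $M \ge 1$ such that, for all $\bx \in \Xcal$,
the map $T$ takes values in
\begin{align*}
  B = \bigl([1/M, M] \times [-M, M]^{d+1}\bigr)^H.
\end{align*}
This box also contains the averages $\bar T_n$ and $\btau$. For
$\bt = (b_h, \bc_h)_{h=1}^H$ in the open set
$U = ((0, \infty) \times \R^{d+1})^H \supset B$, put
\begin{align*}
  \Phi(\bt) = F_y\biggl(\bv + \sum_{h=1}^H W_v^{(h)} \frac{\bc_h}{b_h}\biggr).
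\end{align*}
The two identities in the lemma are then the definitions
\eqref{eq:attention}--\eqref{eq:limit}.

As a function of $(\bx, \bt) \in \R^d \times U$, this expression is a finite
composition of affine maps, products, exponentials, norms, $\relu$, and
reciprocals of positive numbers. (The divisors are the $b_h$, a norm plus
$|\gamma_2|$, and a sum of exponentials.) Each of these operations is locally
Lipschitz, so the composition is too. It is therefore Lipschitz on the compact set
$\Xcal \times B$. Take for $L$ the larger of its Lipschitz constants for $y = 0$
and $y = 1$, with respect to the maximum norm. \qed

\subsection{Proof of Theorem~\ref{thm:main}} \label{pf:main}

Take $C = 3LM\sqrt k$, and write $q = \Phi(\bar T_n)$ and $\bar q = \Phi(\btau)$.
Replacing one sample moves each coordinate of $\bar T_n$ by at most $2M/n$. It
thus moves $q$ by at most $2LM/n$, which proves (i).

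Let $Z = \|\bar T_n - \btau\|_\infty$, so that $|q - \bar q| \le LZ$. Each of the
$k$ coordinates of $\bar T_n$ has variance at most $M^2/n$. This gives (iii):
\begin{align*}
  |\E[q] - \bar q| \le L \sqrt{\E[Z^2]} \le LM \sqrt{k/n}.
\end{align*}

By the inequality of \citet[Theorem~2]{hoeffding1963}, an average of $n$
independent variables in $[-M, M]$ deviates from its mean by more than $\epsilon$
with probability at most $2\exp\{-n\epsilon^2 / (2M^2)\}$. A union bound over the
coordinates shows that $Z \le M\sqrt{2\log(2k/\delta)/n}$ with probability at
least $1 - \delta$. On this event,
\begin{align*}
  |q - \E[q]| \le |q - \bar q| + |\bar q - \E[q]|
  \le LM \, \frac{\sqrt{2\log(2k/\delta)} + \sqrt k}{\sqrt n}
  \le C \sqrt{\frac{\log(2/\delta)}{n}}.
\end{align*}
The last step uses $\log(2k/\delta) \le k\log(2/\delta)$ and
$1 \le 2\log(2/\delta)$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:bias}}

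Let $p \in \Pcal$ have $p(1 \mid \cdot) \equiv a$. Using a smooth bump function,
choose $p_\epsilon \in \Pcal$ such that $p_\epsilon(1 \mid \cdot)$ equals $b$ at
$\bx$ and $a$ outside the ball $A_\epsilon$ of radius $\epsilon$ around $\bx$. The
corresponding expectations of $T$ satisfy
$\|\btau_\epsilon - \btau\|_\infty \le 2M\mu(A_\epsilon)$. Lemma~\ref{lem:mean}
with $y = 1$ gives
\begin{align*}
  b - a \le |b - \Phi(\btau_\epsilon)| + 2LM\mu(A_\epsilon) + |\Phi(\btau) - a|.
\end{align*}
By Theorem~\ref{thm:main}(iii), the outer terms are the absolute limiting biases
under $p_\epsilon$ and $p$. The middle term tends to $2LM\mu(\{\bx\}) = 0$ as
$\epsilon \to 0$. \qed

\subsection{Proof of Theorem~\ref{thm:unbounded}}

The function $\Phi \colon U \to [0,1]$ of Appendix~\ref{pf:mean} is locally
Lipschitz for every $\bx \in \R^d$. Both $\bar T_n$ and $\btau$ lie in $U$, since
$w_h > 0$. Choose $r > 0$ and $L_0$ such that $\Phi$ is $L_0$-Lipschitz on the
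Euclidean ball of radius $r$ around $\btau$. Outside this ball,
$|\Phi(\bt) - \Phi(\btau)| \le 1 \le \|\bt - \btau\|/r$. With
$L_1 = \max(L_0, 1/r)$, we obtain
\begin{align*}
  \E\bigl[(\Phi(\bar T_n) - \Phi(\btau))^2\bigr]
  \le L_1^2 \, \E\|\bar T_n - \btau\|^2
  \le L_1^2 \, \E\|T(\bV)\|^2 / n. \tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:constant}}

Fix a head. The convex hull of $\Scal$ has diameter $\sqrt5$, and $\|\bv\| \le 1$.
Any two scores $\bv^\top W_q^{(h)} \bV_j$ therefore differ by at most $\sqrt5$, so
$a_i = w_h(\bV_i) / \sum_j w_h(\bV_j) \le e^{\sqrt5}/n$. Let
$\bm m = \sum_j a_j \bV_j$. For $n \ge 2$, let $\bm m_{-i}$ be the corresponding
weighted mean of the data set without sample $i$. Then
\begin{align*}
  \|\bm m - \bm m_{-i}\| = a_i \|\bV_i - \bm m_{-i}\|
  \le \sqrt5 \, e^{\sqrt5} / n \le 21/n.
\end{align*}
Replacing sample $i$ leaves $\bm m_{-i}$ unchanged, so it moves $\bm m$ by at most
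$42/n$. This bound is trivial for $n = 1$. Hence $\bu'$ moves by at most $42H/n$.

The map $\ba \mapsto \ba / (\|\ba\| + |\gamma_2|)$ is continuously differentiable.
Its Jacobian is symmetric with eigenvalues $1/(\|\ba\| + |\gamma_2|)$ and
$|\gamma_2| / (\|\ba\| + |\gamma_2|)^2$, both in $(0, 1/|\gamma_2|]$. Centering is
an orthogonal projection, so $\layernorm$ is $\kappa$-Lipschitz. The map
$\bu \mapsto \bu + W_{r,2}\relu(W_{r,1}\bu)$ is $2$-Lipschitz, and each coordinate
of the two-class $\softmax$ has gradient norm at most $\sqrt2/4 \le 1/2$. Thus
$F_y$ is $\kappa^2$-Lipschitz, and (i) holds with $C = 42H\kappa^2$.

The inequality of \citet{mcdiarmid1989} states that if a function $f$ of $n$
independent variables changes by at most $c$ when one variable is replaced, then
$\Pr(|f - \E[f]| > \epsilon) \le 2\exp\{-2\epsilon^2/(nc^2)\}$. Taking $c = C/n$
gives (ii). \qed

\section{The Role of the Normalization Parameters} \label{pf:example}

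Take $d = H = K = 1$, $\bx = 0$, $\gamma_1 = 1$, and $\gamma_3 = 0$. Let
$W_v^{(1)} = W_o = I_2$, and let all other matrices be zero. Then
$\bu' = (\bar Y_n, \bar X_n)$ is the ordinary sample mean. Put
\begin{align*}
  t = \frac{\bar Y_n - \bar X_n}{\sqrt2}, \qquad
  \bm e = \frac{(1,-1)}{\sqrt2}, \qquad
  \ell(s) = \frac{s}{|s| + |\gamma_2|}, \qquad
  \sigma(s) = \frac{1}{1 + e^{-s}}.
\end{align*}
From \eqref{eq:rest}, $\bu = \ell(t)\bm e$ and $\bz = \ell(\ell(t))\bm e$. The
first predicted probability is therefore $\sigma(\sqrt2\,\ell(\ell(t)))$.

Suppose $\gamma_2 \neq 0$, so that $\ell'(0) = \kappa$. Start with all samples
equal to $(0,0)$ and flip one label. Then $t$ moves from $0$ to $1/(\sqrt2\,n)$,
and $n$ times the change in the prediction converges to $\kappa^2/4$. No
sensitivity bound of order $H\kappa/n$ can thus hold uniformly in $\kappa$.

Suppose instead that $\gamma_2 = 0$. Let $Y$ be a fair coin and let $X$ be uniform
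on $[0,1]$, independent of $Y$. Then $t$ is symmetric around zero and has no
atoms. For every $n$, the prediction equals $\sigma(\sqrt2)$ or $\sigma(-\sqrt2)$
with probability $1/2$ each, so its variance does not vanish.

\end{document}
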